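\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\gd}{\Gamma\mathit{dist}}
\newcommand{\osim}{\mathit{sim}}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{mmLSH Revisited: A Correction and a Short Proof of the Accuracy Guarantee for Multimedia Nearest Neighbor Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the mmLSH Guarantee}
\institute{}
\maketitle

\begin{abstract}
A multimedia object is commonly stored as a collection of feature vectors. The \textit{mmLSH} technique of Jafari, Nagarkar and Monta\~no searches such objects with Locality Sensitive Hashing (LSH). Its main theorem states that, if a parameter $\Gamma$ is large enough, a $\Gamma$-$c^2$-approximate nearest neighbor is found with constant probability. We show that this is false for the algorithm as printed, because one terminating condition can fire too early. Adding one distance comparison to that condition restores the guarantee, with the same index, candidates and approximation ratio. The proof is then one application of Markov's inequality to one object. It needs no analysis of false positives, no independence between pairs of feature vectors, and no lower bound on $\Gamma$.
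\end{abstract}

\section{Introduction}
Content-based retrieval describes an image or a recording by many high-dimensional vectors. Locality Sensitive Hashing \cite{IM,DIIM} guarantees the accuracy of a search for one vector, whereas the user wants a guarantee for the whole object. Jafari, Nagarkar and Monta\~no \cite{mmLSH} proposed \textit{mmLSH} for this purpose. They compare two objects by the $\Gamma$-quantile of the distances between their vectors. Their main result \cite[Theorem 1]{mmLSH} asserts that \textit{mmLSH} returns a $c^2$-approximate nearest object with constant probability whenever
\begin{equation}\label{eq:hyp}
\Gamma^2\,|Q|\,L\;\geq\;\max\left\{\frac{\ln(1/\delta)}{(\varepsilon-\delta)^2},\ \frac{2\ln(2/\beta)}{\beta^2}\right\}.
\end{equation}
Here $Q$ is the query, $L$ is the size of the smallest object, and $\delta$, $\beta$ and $\varepsilon=2\delta$ are error parameters. The constant that their argument yields is $\frac12-\delta$.

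\smallskip
\noindent\textbf{Motivation: Two Gaps in the Existing Proof.}
The argument in \cite{mmLSH} applies Hoeffding's inequality across pairs of vectors twice, bounds the number of false positives by Markov's inequality, and then treats the two terminating conditions separately. The first gap is that the pairs are not independent, since they share the same hash functions. The second is that the algorithm counts objects whose collision index reaches $(1-\varepsilon)\Gamma$, while the analysis controls only those that reach $\Gamma+\beta/2$. The second gap makes the printed theorem false, so we cannot prove it verbatim. We prove its full conclusion after a small change to the stopping rule.

\smallskip
\noindent\textbf{Contributions of this Paper:}
\begin{itemize}[leftmargin=*]
\item We give inputs that satisfy \eqref{eq:hyp} on which the printed algorithm errs by an arbitrarily large factor, with probability arbitrarily close to $1$ (Proposition~\ref{prop:counter}).
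\item We add one comparison to the stopping rule and prove the guarantee in a few lines, for every $\Gamma\in(0,1]$ and with probability $\frac12$ when $\varepsilon=2\delta$ (Theorem~\ref{thm:main}).
\item We also treat the other natural repair, in which the algorithm counts at the threshold $\Gamma+\beta/2$ used by the original analysis. With twice as many projections, it succeeds with probability above $\frac12-\delta$ (Theorem~\ref{thm:count}).
\end{itemize}

\section{Related Work}
LSH is due to Indyk and Motwani \cite{IM}, and the Euclidean hash family to Datar et al.\ \cite{DIIM}. C2LSH \cite{C2LSH} introduced \textit{Collision Counting}, \textit{Virtual Rehashing}, and the two terminating conditions that \cite{mmLSH} carries over from points to objects. All object-level definitions below come from \cite{mmLSH}. We know of no later proof or correction of its theorem. DESSERT \cite{DESSERT} also gives LSH guarantees for sets of vectors, but for a different class of scores and under a gap between the best set and the others.

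\smallskip
\noindent\textbf{Distance-Based Stopping Rules:}
Checking a true distance before reporting an answer is standard in LSH \cite{IM}, as is bounding false positives by Markov's inequality. Dong et al.\ \cite{Dong} and PUFFINN \cite{PUFFINN} decide when to stop from the distances of the best points seen so far. As a result, the correctness proof in \cite[Lemma 3]{PUFFINN} has to follow only the true neighbors. We borrow this idea. Our part is to observe that it repairs \textit{mmLSH}, and that an expectation suffices to pass from points to objects.

\section{Key Concepts and Problem Specification}\label{sec:prelim}
Fix $c>1$, $0<\delta<\varepsilon<1$, $0<\beta<1$ and $0<\Gamma\leq1$. The index is that of C2LSH \cite{C2LSH}. It has $m$ independent projections $h(x)=\lfloor(a\cdot x+b)/w\rfloor$, where $a$ is a standard Gaussian vector and $b$ is a uniform offset. It is searched at \textit{levels} $R=1,c,c^2,\dots$, and the buckets of each level are unions of buckets of the previous one. At level $R$, each projection is $(R,cR,p_1,p_2)$-sensitive: points within distance $R$ share a bucket with probability at least $p_1$, and points more than $cR$ apart do so with probability at most $p_2<p_1$. The parameters are
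\[
z=\sqrt{\frac{\ln(2/\beta)}{\ln(1/\delta)}},\quad
\alpha=\frac{zp_1+p_2}{1+z},\quad
m=\left\lceil\frac{(1+z)^2\ln(1/\delta)}{2(p_1-p_2)^2}\right\rceil,\quad
l=\alpha m .
\]

Let $cc_R(q,x)$ be the number of projections in which $q$ and $x$ share a level-$R$ bucket. It is defined whether or not a search reaches level $R$. For a fixed pair it is a binomial variable, so Hoeffding's inequality \cite{Hoeffding} gives
\begin{align}
\|q-x\|\leq R&\ \Longrightarrow\ \Pr[cc_R(q,x)<l]\leq e^{-2m(p_1-\alpha)^2}\leq\delta,\label{eq:near}\\
\|q-x\|>cR&\ \Longrightarrow\ \Pr[cc_R(q,x)\geq l]\leq e^{-2m(\alpha-p_2)^2}\leq\beta/2.\label{eq:far}
\end{align}
These are the single-pair bounds of \cite{C2LSH}, from which \cite{mmLSH} also starts. Our main proof uses only \eqref{eq:near}.

An \textit{object} is a finite nonempty collection of points of $\mathbb{R}^d$, and the database $\mathcal D$ holds $S$ objects. For a query object $Q$, let $X^*\in\mathcal D$ minimize the distance $\gd(Q,\cdot)$ defined below, and put $r=\gd(Q,X^*)$. The task is to return a \textit{$\Gamma$-$c^2$-approximate NN}, meaning an object $X$ with $\gd(Q,X)\leq c^2r$.

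Let $R^*$ be the first level that is at least $r$. The proof in \cite{mmLSH} presupposes that $c^{\lceil\log_c r\rceil}$ is a level, that is, $r>1/c$. We keep this normalization until Remark~\ref{rem:small}. It gives
\begin{equation}\label{eq:level}
r\leq R^*\leq cr .
\end{equation}

\section{mmLSH}
\subsection{Key Definitions of mmLSH}

\begin{definition}[$\Gamma$-distance]
Let $\osim(Q,X,R)$ be the fraction of pairs $(q,x)\in Q\times X$ with $\|q-x\|\leq R$. Then $\gd(Q,X)$ is the least $R$ for which $\osim(Q,X,R)\geq\Gamma$.
\end{definition}

\begin{definition}[Collision Index and $\Gamma$-candidates]
Let $ci_R(Q,X)$ be the fraction of pairs $(q,x)\in Q\times X$ with $cc_R(q,x)\geq l$. The object $X$ is a $\Gamma$-candidate at level $R$ if $ci_R(Q,X)\geq(1-\varepsilon)\Gamma$.
\end{definition}

\subsection{Design of mmLSH and its Correction}
As in the theorem of \cite{mmLSH}, one neighbor is requested. The algorithm visits the levels in increasing order and scans the projections one by one within each level. It keeps a running collision index for every object $X$. This index never decreases, and it equals $ci_R(Q,X)$ once level $R$ is complete. An object joins the candidate list $\CL$ when its running index reaches $(1-\varepsilon)\Gamma$.

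\smallskip
\noindent\textbf{Terminating Conditions:}
The search returns the member of $\CL$ of least $\Gamma$-distance to $Q$ as soon as one of the following holds.
\begin{enumerate}[label=$\T\arabic*)$,leftmargin=*]
\item During a level $R$, we have $|\CL|\geq1+\beta S$.
\item At the end of a level $R$, some $X\in\CL$ has $\gd(Q,X)\leq R$.\footnote{The pseudocode in \cite{mmLSH} instead tests against $cR$ at the start of level $R$. Our results hold for that version too. Tests up to the start of level $R^*$ accept only distances at most $cR^*\leq c^2r$, and the next test returns an exact answer if $X^*\in\CL$.}
\end{enumerate}

Condition $\T1$ trusts a long list to contain a close object. However, an object with slightly fewer than a $\Gamma$ fraction of close pairs joins the list no matter how large its $\Gamma$-distance is.

\begin{proposition}\label{prop:counter}
Fix the parameters of Section~\ref{sec:prelim} and any $S\geq2/(1-\beta)$. For every $M>c^2$ there is an input satisfying \eqref{eq:hyp} on which mmLSH with $\T1$ and $\T2$ returns an object at $\Gamma$-distance $Mr$ with probability at least $1-mw/M$.
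\end{proposition}
\begin{proof}
Choose $N\geq1/(\varepsilon\Gamma)$ so large that \eqref{eq:hyp} holds with $|Q|=L=N$. Put $j=\lceil\Gamma N\rceil-1$, so that $(1-\varepsilon)\Gamma\leq j/N<\Gamma$. On the real line, let $Q$ have $N$ points at $0$ and let $X^*$ have $N$ points at $M$. Each of the other $S-1$ objects is a \textit{decoy}, with $j$ points at $0$ and $N-j$ points at $M^2$. Then $r=M$, and every decoy is at $\Gamma$-distance $M^2$.

Equal points always collide, so every decoy is a $\Gamma$-candidate at level $1$. Since $S-1\geq1+\beta S$, the search stops in that level. The points $0$ and $M$ share a level-$1$ bucket only if $|a|M<w$, which has probability at most $w/M$ in each projection. So with probability at least $1-mw/M$, the list contains only decoys. \qed
\end{proof}

For example, with the settings $\delta=0.1$, $\varepsilon=0.2$, $\beta=25/S$ of \cite{mmLSH}, one may take $S=50$, $\Gamma=\frac12$, $N=40$ and $j=19$. Repeated points are not essential. A small enough perturbation makes all points distinct and, with probability as close to $1$ as desired, changes no level-$1$ hash value.

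\smallskip
\noindent\textbf{The Correction:}
We replace $\T1$ by a condition that looks at the answer before returning it.
\begin{enumerate}[label=$\T\arabic*')$,leftmargin=*]
\item During a level $R$, we have $|\CL|\geq1+\beta S$, and the object $X$ about to be returned has $\gd(Q,X)\leq cR$.
\end{enumerate}
The added inequality is the one that the proof in \cite{mmLSH} claims for the object returned under $\T1$. Its left side is already known from ranking the candidates. If the test fails, the search continues and $\CL$ may grow further. Neither the theorem of \cite{mmLSH} nor ours bounds the running time.

\subsection{Theoretical Analysis}
\subsubsection{Guarantee for the Corrected Conditions}
The following is the theorem of \cite{mmLSH} with $\T1'$ in place of $\T1$, and without hypothesis \eqref{eq:hyp}.

\begin{theorem}\label{thm:main}
For every $\Gamma\in(0,1]$, mmLSH with $\T1'$ and $\T2$ returns a $\Gamma$-$c^2$-approximate NN of $Q$ with probability at least $1-\delta/\varepsilon$. For $\varepsilon=2\delta$ this bound is $\frac12$.
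\end{theorem}

The proof rests on a single event, which concerns only $X^*$.

\begin{lemma}\label{lem:main}
With probability at least $1-\delta/\varepsilon$, the object $X^*$ is a $\Gamma$-candidate at level $R^*$.
\end{lemma}
\begin{proof}
Let $P$ be the set of pairs in $Q\times X^*$ at distance at most $R^*$. Since $r\leq R^*$, we have $|P|\geq\Gamma|Q||X^*|$. By \eqref{eq:near}, the expected number of pairs in $P$ with $cc_{R^*}<l$ is at most $\delta|P|$. By Markov's inequality, this number exceeds $\varepsilon|P|$ with probability at most $\delta/\varepsilon$. Otherwise at least $(1-\varepsilon)|P|$ pairs reach the count $l$, and so $ci_{R^*}(Q,X^*)\geq(1-\varepsilon)\Gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:main}, the object $X^*$ triggers $\T2$ at the end of level $R^*$, unless the search has already stopped. So the search stops at some level $R\leq R^*$. Under either condition, the answer has $\Gamma$-distance at most $cR\leq cR^*\leq c^2r$, by \eqref{eq:level}. \qed
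\end{proof}

\begin{remark}[The printed algorithm]
The two algorithms agree until the added test first fails. Hence, with probability at least $1-\delta/\varepsilon$, the printed algorithm either is correct or exits through $\T1$ at some level $R$ with an answer farther than $cR$. The user can detect the second outcome.
\end{remark}

\begin{remark}[Small distances]\label{rem:small}
To drop the normalization $r>1/c$, skip $\T1'$ during level $1$. The proof above is unaffected when $r>1/c$. When $r\leq1/c$ we have $R^*=1$, and on the event of Lemma~\ref{lem:main} that level ends with $X^*\in\CL$, so the answer is exact.
\end{remark}

\begin{remark}[Several neighbors]
For top-$k$ queries, replace $1+\beta S$ by $k+\beta S$ and require $k$ candidates to pass the distance tests in $\T1'$ and $\T2$. Let $X_1^*,\dots,X_k^*$ be the true neighbors in order, with distances $r_i$ and levels $R_i^*$ as in \eqref{eq:level}. By the proof of Lemma~\ref{lem:main} and a union bound, with probability at least $1-k\delta/\varepsilon$ each $X_i^*$ is a $\Gamma$-candidate at level $R_i^*$. The search then stops by the end of level $R_k^*$. If it completes level $R_i^*$, then $X_1^*,\dots,X_i^*\in\CL$ and the $i$-th answer is at distance $r_i$. If it does not, every answer is within $cR_i^*\leq c^2r_i$. Building the index for $\delta/k$ in place of $\delta$ restores the probability $1-\delta/\varepsilon$.
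\end{remark}

\subsubsection{Guarantee without the Distance Test}
One may prefer a first condition that only counts. For $\theta\geq(1-\varepsilon)\Gamma$, let $\T1_\theta$ stop the search once at least $1+\beta S$ objects have running collision index at least $\theta$. The printed algorithm uses $\theta=(1-\varepsilon)\Gamma$, while the analysis in \cite{mmLSH} corresponds to $\theta=\Gamma+\beta/2$. The next result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:count}
Double $m$ and $l$. Then mmLSH with $\T1_\theta$ and $\T2$ returns a $\Gamma$-$c^2$-approximate NN with probability greater than $\frac12-\delta$, provided that
\begin{equation}\label{eq:gap}
\osim(Q,X,c^2r)\leq\theta-\beta/2\quad\text{for all $X\in\mathcal D$ with }\gd(Q,X)>c^2r.
\end{equation}
For $\theta=\Gamma+\beta/2$, every input satisfies \eqref{eq:gap}.
\end{theorem}
\begin{proof}
The last claim follows from the definition of $\gd$. Doubling $m$ and $l$ turns the bounds in \eqref{eq:near} and \eqref{eq:far} into $\delta^2$ and $\beta^2/4$. The event of Lemma~\ref{lem:main} thus fails with probability at most $\delta^2/\varepsilon<\delta$. Let $W(X)$ be the fraction of pairs in $Q\times X$ that are more than $c^2r\geq cR^*$ apart and yet have $cc_{R^*}\geq l$. Then $E[W(X)]\leq\beta^2/4$, so by Markov's inequality $\sum_XW(X)\leq\beta^2S/2$ with probability at least $\frac12$.

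Suppose that both events occur. The search stops by the end of level $R^*$, and an answer returned under $\T2$ is correct. If $\T1_\theta$ gave a wrong answer, all the objects it counted would be farther than $c^2r$. Each of them would satisfy
\[
\theta\leq ci_{R^*}(Q,X)\leq\osim(Q,X,c^2r)+W(X)\leq\theta-\beta/2+W(X).
\]
This would force $\sum_XW(X)\geq(1+\beta S)\beta/2>\beta^2S/2$, a contradiction. \qed
\end{proof}

\section{Conclusion}
The accuracy guarantee of \textit{mmLSH} fails as printed, because objects just short of the $\Gamma$-quantile can fill the candidate list. Once the stopping rule checks the distance of its own answer, the guarantee holds on the same index for every $\Gamma$, and it follows from Markov's inequality applied to the nearest object alone. A rule that only counts also works, at the higher threshold $\Gamma+\beta/2$ and with twice as many projections. We have not determined whether that doubling is necessary.

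\end{document}
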